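# Private Gradient Steps from $b^{2/3}$ Batch Gradients: Matching Bounds up to Logarithms in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private SGD computes one gradient per example. Plausibly Deniable SGD (Bao et al., 2025) avoids this by testing the gradients of whole mini-batches. We ask how far that idea can be taken. An algorithm sees $n$ example gradients in $\mathbb R^d$ only through $q$ weighted sums. It must be $(\varepsilon,\delta)$-private for arbitrary gradients, and must estimate their mean with probability $1/3$ when all norms are at most one.

Let $b=\varepsilon n$. For $\varepsilon\le1$, $\delta\le n^{-2}$, $d\ge 6b$ and $\operatorname{polylog}(n/\delta)\le q\le b$, we prove that the optimal error is
$$\min\Big\{1,\ \frac{\sqrt d}{b}\sqrt{1+\frac{b}{q^{3/2}}}\Big\}$$
up to factors polylogarithmic in $n/\delta$. When the DP-SGD error $\sqrt d/b$ is polynomially small, about $b^{2/3}$ batch gradients are therefore necessary and sufficient to attain it. The lower bound allows adaptive real weights. The upper bound is a clipping-free privacy test on polylogarithmically many random partitions. At $\varepsilon=1$, we also show that any method using a single partition, as PD-SGD does, loses a factor $(n/q)^{1/4}$, up to a logarithm and the cap at one.

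## 1 Introduction

DP-SGD [1] clips every example's gradient, so a step with batch size $b$ forms $b$ gradient vectors. Bao et al. [4] propose an alternative, PD-SGD. It partitions the data at random, computes one gradient per batch, and releases a noisy batch gradient only if a privacy test passes. They measure cost by the number of gradient evaluations. They also leave open how much their differential privacy guarantee can be tightened when the adversary does not know the partition.

Both points lead to one question: *how accurate can a private step be if it evaluates only $q$ batch gradients?* The standard approach treats each batch as a protected unit, and it reaches the accuracy of DP-SGD only when batches contain about one example. We show that this approach is not optimal, and we determine the optimal rate in high dimension.

**Table 1: Error of one private step with $q\le b=\varepsilon n$ gradient evaluations.** We assume $d\ge6b$ and omit logarithmic factors and the trivial bound $1$.

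| Method | Error divided by $\sqrt d/b$ | $q$ needed for error $\sqrt d/b$ |
|---|---|---|
| DP-SGD [1] | $1$, at $q\approx b$ | $b$ |
| Batches as users [16] | $(b/q)^{1/2}$ | $b$ |
| Any use of one partition, $\varepsilon=1$ (Theorem 4) | at least $(b/q)^{1/4}$ | $b$ |
| **Optimum (Theorems 2 and 3)** | $1+b^{1/2}/q^{3/4}$ | $b^{2/3}$ |

The exponent has a simple heuristic explanation. A randomly signed batch of $b/q$ unit gradients has squared norm about $b/q$. If two independent batches share one example, their inner product estimates that example's squared norm. For gradients spread over $k$ dimensions, the noise in this estimate is about $b/(q\sqrt k)$. When $k\ll q$, the batches reveal the dominant directions, which can then be projected out. The worst case is thus $k\approx q$, where squared norms can be resolved to within $b/q^{3/2}$.

In summary, we give a privacy test that attains this resolution on every input, a lower bound showing that no algorithm does better, and a second lower bound showing that overlapping batches are necessary. Our results are theoretical. The logarithmic factors in the construction are too large for practical use.

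## 2 Background & Related works

**Privacy tests.** Bindschaedler et al. [5] release a randomized record only if enough other records could have produced it. Bao et al. [4] adapt this to mini-batches and add a ceiling on the probability of passing. We keep their random seed batch, soft threshold and ceiling, and change what is tested. The general pattern is propose-test-release [13].

**Batches as protected units.** Clipping micro-batch gradients is a standard way to save gradient evaluations [18]. The best rate we know of in our model comes from user-level mean estimation [16]. Subsample $b$ examples and split them into $q$ batches. The batch means concentrate within radius $\tilde O(\sqrt{q/b})$, which gives error $\tilde O(\sqrt{d/(bq)})$. Linder et al. [17] and Steinke and Steinke [20] study how many subset evaluations are needed to privatize an arbitrary real-valued function. We instead use linearity, and our concern is high dimension. Menart and Nikolov [19] bound the gradient complexity of private optimization in a model that counts individual examples' gradients.

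**Other access to gradients.** Per-example norms can be obtained from a network's layer structure [15] or estimated from Jacobian–vector products [9]. Matrix-free row-norm estimators likewise multiply the gradient matrix by vectors in parameter space [21, 23]. A batch gradient multiplies it from the other side. Our lower bounds do not cover those methods. They show that some such additional access is needed to go below $b^{2/3}$.

**Techniques we build on.** The test uses CountSketch and the median trick [3, 11], ridge leverage scores [2], and spectral approximation by sketching [12]. Noise shaped by the data covariance, with privacy controlled by leverage, appears in [6, 8]. The lower bounds combine a tracing attack [14] with Wishart instances, which are a standard tool against adaptive matrix queries [7].

## 3 Privacy from Batch Gradients

### 3.1 Gradient Evaluations

Fix the model parameters and a loss that is a sum over examples. Let $G$ be the matrix whose rows $g_j\in\mathbb R^d$ are the example gradients. It has at most $n$ rows, where $n$ is public. A *query* chooses real weights $s$ and returns
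$$G^\top s=\sum_j s_jg_j ,$$
the gradient of a weighted loss. A *batch query* has weights in $\{0,1\}$. An algorithm sees $G$ only through at most $q$ adaptive queries. It outputs a vector or the rejection symbol $\perp$.

**Definition 1.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal A(G)\in E]\le e^\varepsilon\Pr[\mathcal A(G')\in E]+\delta$ for all events $E$ and all $G,G'$ that differ by adding or removing one row. It is *$\alpha$-accurate* if, whenever $G$ has $n$ rows of norm at most one, it outputs a vector within distance $\alpha$ of $\bar g=\frac1n\sum_jg_j$ with probability at least $1/3$.

As in [4], privacy must hold without any bound on the gradients. Accuracy is required only where clipping at norm one would be inactive.

### 3.2 The Optimal Tradeoff

Throughout, $c$ and $C$ denote positive absolute constants, and
$$b=\varepsilon n,\qquad L=\ln(3n/\delta),\qquad \Phi=\frac{\sqrt d}{b}\sqrt{1+\frac b{q^{3/2}}}.$$

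**Theorem 1.** *Let $0<\varepsilon\le1$, $0<\delta\le n^{-2}$, $d\ge6b$ and $CL^{11}\le q\le b$. The infimum $\alpha^*$ of the accuracies of $(\varepsilon,\delta)$-private $q$-query algorithms satisfies*
$$c\,\min\{1,\ \Phi/\ln^{3/2}b\}\ \le\ \alpha^*\ \le\ \min\{1,\ CL^6\Phi\}.$$

The bound $\alpha^*\le1$ follows by outputting zero. The other two bounds are Theorems 2 and 3.

## 4 A Privacy Test from Repeated Partitions

### 4.1 Deniability of One Example

Let $x_j=g_j/\sqrt\lambda$, for a scale $\lambda$ chosen below. For a set $B$ of examples, define
$$\Sigma_B=I+\sum_{j\in B}x_jx_j^\top,\qquad h_j(B)=x_j^\top\Sigma_B^{-1}x_j,\qquad F(B)=\sum_{j\in B}\|x_j\|^2 .$$
The ridge leverage $h_j(B)$ is small when $x_j$ is a combination of the other gradients, with small coefficients and a small remainder. Such an example is deniable even if its norm is large, provided the noise has covariance close to a multiple of $\Sigma_B$. Our test estimates all the leverages without forming individual gradients.

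### 4.2 Privacy Testing

Set $\rho=\varepsilon/7$, $\Lambda=5L$ and $\eta=1/(2\Lambda)$. Let $t$ be the least odd integer that is at least $3750L^3/\eta^2$, so $t=O(L^5)$. Set
$$m=\Big\lfloor\frac q{6t}\Big\rfloor,\quad \tau=\frac{14}{\sqrt m},\quad H=\tau\Lambda,\quad \lambda=\max\Big\{\frac1\tau,\frac{2\rho n\Lambda}m\Big\},\quad \sigma^2=100\lambda HL .$$

A *signed partition* of $B$ gives each $j\in B$ an independent uniform cell $\pi(j)\in[m]$ and an independent uniform sign $\xi(j)$. Its cell vectors are $y_r=\sum_{j:\pi(j)=r}\xi(j)x_j$. They are computed from the gradients of $2m$ disjoint batches.

Draw $3t$ independent signed partitions, indexed by $a$. Let $z_a(j)=\xi_a(j)\,y_{a,\pi_a(j)}$ be the cell vector containing $j$, with the sign of $j$ removed. Compute
$$\hat\Sigma=I+\frac1t\sum_{a\le t}\sum_{r\le m}y_{a,r}y_{a,r}^\top,\qquad \hat F=\operatorname*{median}_{a\le t}\sum_{r\le m}\|y_{a,r}\|^2,$$
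$$\hat h_j=\operatorname*{median}_{a\le t}\ z_{t+a}(j)^\top\hat\Sigma^{-1}z_{2t+a}(j).$$
The *score* is $T=\max\{\Lambda\hat F/m,\ \max_{j\in B}\hat h_j/\tau\}$. The test passes with probability
$$\psi(T)=\tfrac12\min\{1,\ e^{(2-T)/4}\}.$$

### 4.3 Algorithm

**Algorithm 1** One private step from batch gradients

1. Form a seed batch $B$ by including each example independently with probability $\rho$.
2. Draw $3t$ signed partitions of $B$ and evaluate their batch gradients.
3. Compute $\hat\Sigma$ and $T$.
4. Draw $Z\sim\mathcal N(0,\sigma^2\hat\Sigma)$ and set $\tilde g=\big(\sum_{j\in B}g_j+Z\big)/(\rho n)$.
5. Output $\tilde g$ with probability $\psi(T)$. Otherwise output $\perp$.

### 4.4 Algorithmic Complexity

The algorithm makes $6tm\le q$ non-adaptive batch queries. The seed gradient is the sum of the batch gradients of any one partition. Each seed example occurs in $3t=O(L^5)$ batches. The saving is thus in the number of gradient vectors formed, while the number of passes over the seed batch is polylogarithmic.

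### 4.5 Privacy-Utility Tradeoff

**Theorem 2.** *Let $0<\varepsilon,\delta\le1$ and $CL^{11}\le q\le b\le d$. Algorithm 1 is $(\varepsilon,\delta)$-private and $CL^6\Phi$-accurate. On inputs with $n$ rows of norm at most one, $\tilde g$ is unbiased for $\bar g$, and the test passes with probability exactly $1/2$ outside an event of probability $2e^{-L}$.*

Privacy holds at every value of the model parameters, so the usual composition theorems apply to a full training run.

## 5 Lower Bounds

### 5.1 Arbitrary Queries

**Theorem 3.** *Let $0<\varepsilon\le1$, $\delta\le n^{-2}$, $b\ge C$, $d\ge6b$ and $q\ge1$. Every $(\varepsilon,\delta)$-private, $\alpha$-accurate algorithm making $q$ adaptive real queries has*
$$\alpha\ge c\,\min\{1,\ \Phi/\ln^{3/2}b\}.$$

The hard input has a common component and a random Gaussian component of rank about $16q$. We give one example a large extra component in a fresh direction. The queries cannot detect it, but the output must carry it.

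The theorem also bounds entire training runs that release only the final model. For the loss $\frac12\|\theta\|^2-\langle\theta,x\rangle$ with $x\in\mathbb R^d$, a weighted gradient at any $\theta$ is equivalent to one query on the data, and the minimizer is the data mean. So Theorem 3 bounds the distance to the minimizer, with $q$ the total number of gradient evaluations.

### 5.2 A Single Partition

A *one-partition algorithm* draws at most $q$ disjoint batches independently of the data, and outputs any randomized function of their gradients. The batches may be secret and of any sizes. For a loss that is a sum over examples, one PD-SGD step has this form, whatever its noise and test.

**Theorem 4.** *Let $n\ge C$, $d\ge6n$ and $q\ge1$. Every $(1,n^{-2})$-private, $\alpha$-accurate one-partition algorithm has*
$$\alpha\ge c\,\min\Big\{1,\ \frac{\sqrt d}{n\ln n}\Big(\frac nq\Big)^{1/4}\Big\}.$$

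No sharper analysis of the hidden partition can therefore give a PD-SGD step the accuracy of DP-SGD in this regime, unless its batches have polylogarithmic size.

## 6 Conclusions

In high dimension, the accuracy of per-example clipping can be reached with about $b^{2/3}$ batch gradients, and not with polynomially fewer. Polylogarithmically many random partitions suffice, and one does not.

Several limitations remain. Algorithm 1 needs a loss that is a sum over examples, and it protects examples rather than whole batches. We have not optimized constants or logarithms, and we do not treat $d\ll b$. The lower bounds assume real-valued gradients and no other access to the data, such as per-example loss values. We do not know whether Theorem 4 is tight, or whether a constant number of partitions suffices.

## Road Map

- **Appendix A** lists the standard inequalities we use.
- **Appendix B** states the lemmas behind Theorem 2.
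- **Appendix C** states the lemmas behind Theorems 3 and 4.
- **Appendix D** contains all proofs.

## A Standard Inequalities

**(F1) Matrix Bernstein** [22, Theorem 1.6]. Let $A_j$ be independent, mean-zero $d_1\times d_2$ matrices with $\|A_j\|\le R$. Suppose $\|\sum\mathbb EA_jA_j^\top\|\le v$ and $\|\sum\mathbb EA_j^\top A_j\|\le v$. Then
$$\Pr\Big[\big\|\sum A_j\big\|\ge s\Big]\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).$$

**(F2) Gaussian matrices** [10, Theorem II.13]. For $Q\le k$, the least singular value of a $Q\times k$ standard Gaussian matrix is at least $\sqrt k-\sqrt Q-s$, except with probability $e^{-s^2/2}$.

**(F3) Tails.** For $v$ uniform on the unit sphere of $\mathbb R^D$ and fixed $y$, we have $\Pr[|\langle v,y\rangle|>s\|y\|]\le2e^{-Ds^2/2}$. Also, $\Pr[\chi_k^2\ge2k]\le e^{-0.15k}$ and $\Pr[\chi^2_k\le k/4]\le e^{-0.3k}$.

**(F4) Medians.** If each of $t$ independent variables lies in a given interval with probability at least $3/4$, then their median does, except with probability $e^{-t/8}$.

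## B Privacy-Test Analysis

With $C$ large enough, the hypothesis $CL^{11}\le q\le b$ gives
$$L\ge3,\qquad t,m\le n,\qquad \rho n\ge3L,\qquad m\ge8/\eta^2,\qquad H\le\frac1{200L^2}.\tag{1}$$
Define the *ideal score*
$$T^*(B)=\max\Big\{\Lambda F(B)/m,\ \max_{j\in B}h_j(B)/\tau\Big\}.$$
In the next three lemmas, $B$ and the gradients are arbitrary and fixed.

**Lemma 1.** *If $F(B)\le m$, then $(1-\eta/2)\Sigma_B\preceq\hat\Sigma\preceq(1+\eta/2)\Sigma_B$, except with probability $2e^{-2L}$.*

**Lemma 2.** *Except with probability $e^{-L}$, both of the following hold.*

- *(a) If $F(B)\le m$, then $\hat\Sigma\succeq\Sigma_B/2$ and $|T-T^*|\le\eta T^*+1/2$.*
- *(b) If $T^*>\Lambda$, then $T\ge\Lambda-1$.*

**Lemma 3.** *Let $\mathcal P_B$ be the output law of Algorithm 1 given seed batch $B$. For every $i\notin B$ and every event $E$,*
$$\mathcal P_{B\cup\{i\}}(E)\le e^2\,\mathcal P_B(E)+3e^{-L}.$$

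Lemma 3 is one-sided. An added example may cause a rejection, and the sampling of the seed batch hides this.

## C Lower-Bound Analysis

Let $N$ exceed a large absolute constant, let $\ell=\ln N$, and let $d\ge2N$ and $0<\alpha\le1/3$. We consider algorithms on $N$ rows with the following properties, for some probability vector $p$.

- **Accuracy.** If all rows have norm at most one, the output is within $\alpha$ of $G^\top p$ with probability at least $1/3$.
- **Privacy.** For each $i$ and $G$ there is a law $\mathcal R_i$, not depending on row $i$, such that $\Pr[\mathrm{out}\in E]\le e\,\mathcal R_i(E)+25/N^2$ for all $E$.
- **Queries.** The algorithm makes $Q$ orthonormal queries. They are the rows of a matrix $S$, and their span contains $p$.

We run the algorithm on $G=G_0U$, where $G_0$ is random and $U$ is an independent uniformly random orthogonal matrix. The *view* consists of the coins and the answers $Y=SG$. Let $V$ be the row span of $Y$. Write
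$$\mathrm{out}=Y^\top\beta+o=G^\top w+o,\qquad w=S^\top\beta,\qquad o\perp V,$$
with $\beta$ of least norm. Both $w$ and $o$ are functions of the view. If the output is $\perp$, set $w=0$ and $\|o\|=\infty$.

In all our instances, every row of $G_0$ has first coordinate $1/\sqrt2$. Since $G^\top p\in V$, an output within $\alpha$ of $G^\top p$ has $\|o\|\le\alpha$ and $\|G^\top(w-p)\|\le\alpha$. Reading the first coordinate before rotation gives $|\sum_jw_j-1|\le\sqrt2\alpha$. Hence an accurate output satisfies
$$\|o\|\le\alpha\qquad\text{and}\qquad\sum_j|w_j|\ge\tfrac12.\tag{2}$$

**Lemma 4 (Rotation).**

- *(a) Given $G_0$ and the view, the law of $U$ is invariant under $U\mapsto UR$, where $R$ fixes $V$ and negates $V^\perp$.*
- *(b) The view can be simulated, by a procedure not depending on the law of $G_0$, from coins $\Omega$ independent of $G_0$ and the Gram matrix $SG_0G_0^\top S^\top$. In the simulation, query $r$ depends only on $\Omega$ and the leading $(r-1)\times(r-1)$ block of that matrix.*

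**Lemma 5 (Tracing).** *Let $\mathcal W$ be a fixed subspace of dimension at most $d/2$, and let $e_*\perp\mathcal W$ be a fixed unit vector. Suppose that row $i$ of $G_0$ lies in $\mathcal W+\kappa e_*$ and all other rows lie in $\mathcal W$. If $\kappa\omega\ge6\alpha\sqrt{\ell/d}$ with $\kappa,\omega>0$, then*
$$\Pr\big[\|o\|\le\alpha,\ |w_i|\ge\omega\big]\le62/N^2 .$$

**Lemma 6 (Hiding).** *Let $k\ge16Q$, and let $W$ be a $Q\times Q$ standard Wishart matrix with $k$ degrees of freedom. Let $u$ be a measurable map from symmetric $Q\times Q$ matrices to $\mathbb R^Q$ whose $r$-th entry depends only on the leading $(r-1)\times(r-1)$ block. For $\Delta\ge0$, let $P_\Delta$ be the law of the unique solution $X$ of*
$$X=W+\Delta\,u(X)u(X)^\top .$$
*If $X\succeq\frac k4I$ and $\Delta\|u(X)\|^2\le\sqrt{k/(48\ell)}$ throughout a set $E$, then*
$$P_\Delta(E)\ge e^{-3/2}\big(P_0(E)-N^{-3}\big).$$

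## D Proofs

### D.1 Proofs of Privacy Testing

*Proof of Lemma 1.* Put $u_j=\Sigma_B^{-1/2}x_j$. Then $\sum_ju_ju_j^\top\preceq I$ and $\sum_j\|u_j\|^2\le F(B)\le m$. We work in the span of the $u_j$, which has dimension at most $n$. Let
$$A_a=\sum_{j\in B}\xi_a(j)\,e_{\pi_a(j)}u_j^\top,\qquad M_a=A_a^\top A_a .$$
Then $\mathbb EM_a=\sum_ju_ju_j^\top\preceq I$, and
$$\Sigma_B^{-1/2}(\hat\Sigma-\Sigma_B)\Sigma_B^{-1/2}=\frac1t\sum_{a\le t}(M_a-\mathbb EM_a).$$
Each cell has at most $n$ members, so $\|M_a\|\le n$ always.

Apply (F1) to $A_a$ with $R=v=1$. This gives $\Pr[\|M_a\|>36L^2]\le2ne^{-6L}\le e^{-5L}$. Let $\tilde M_a=M_a\mathbf 1\{\|M_a\|\le36L^2\}$. Then
$$\|\mathbb E\tilde M_a-\mathbb EM_a\|\le ne^{-5L}\le\eta/4,$$
and $\tilde M_a=M_a$ for all $a\le t$ except with probability $e^{-4L}$.

The matrices $\tilde M_a-\mathbb E\tilde M_a$ have norm at most $36L^2$ and second moment at most $36L^2I$. By (F1), their average has norm more than $\eta/4$ with probability at most
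$$2n\exp\big(-t\eta^2/(1248L^2)\big)\le2ne^{-3L}\le e^{-2L}.$$
Adding the two errors of size $\eta/4$ proves the lemma. ∎

*Proof of Lemma 2.* Write $F=F(B)$. For one partition, $\sum_r\|y_r\|^2$ has mean $F$ and variance $\frac2m\sum_{j\ne j'}\langle x_j,x_{j'}\rangle^2\le2F^2/m$. By Chebyshev's inequality, (1) and (F4), we have $|\hat F-F|\le\eta F$ except with probability $e^{-t/8}$.

Suppose $F\le m$. Condition on the first $t$ partitions and assume the conclusion of Lemma 1. Put $v_j=\hat\Sigma^{-1/2}x_j$. Then
$$\big|\|v_j\|^2-h_j(B)\big|\le\eta h_j(B),\qquad \sum_jv_jv_j^\top\preceq2I,\qquad\sum_j\|v_j\|^2\le m .$$
Fix $j$. For $a>t$, write $\hat\Sigma^{-1/2}z_a(j)=v_j+\zeta_a$. The vectors $\zeta_a$ are independent, with mean zero and covariance
$$K=\frac1m\sum_{j'\ne j}v_{j'}v_{j'}^\top,\qquad K\preceq\frac2mI,\qquad\operatorname{tr}K\le1 .$$
Each term in the median defining $\hat h_j$ therefore has mean $\|v_j\|^2$ and variance
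$$2v_j^\top Kv_j+\operatorname{tr}K^2\le10/m .$$
It lies within $7/\sqrt m=\tau/2$ of its mean with probability at least $39/49>3/4$. By (F4), $|\hat h_j-h_j(B)|\le\eta h_j(B)+\tau/2$ for all $j$, except with probability $ne^{-t/8}$. This proves (a). The total failure probability is at most $2e^{-2L}+(n+1)e^{-t/8}\le e^{-L}$.

For (b), if $F>m$ then $T\ge\Lambda\hat F/m\ge(1-\eta)\Lambda$. If $F\le m$, then (a) gives $T\ge(1-\eta)\Lambda-1/2=\Lambda-1$. ∎

*Proof of Lemma 3.* Let $B'=B\cup\{i\}$. Couple the two runs by restricting the partitions of $B'$ to $B$. Primes denote quantities for $B'$. Since $\mathcal P_{B'}(\perp)\le1\le2\mathcal P_B(\perp)$, it suffices to treat $E\subseteq\mathbb R^d$.

**Case 1: $T^*(B')>\Lambda$.** By Lemma 2(b), $\psi(T')\le e^{-L}$ except with probability $e^{-L}$. So $\mathcal P_{B'}(E)\le2e^{-L}$.

**Case 2: $T^*(B')\le\Lambda$.** Here $F(B)\le F(B')\le m$, and $h_j(B')\le H$ for all $j\in B'$. Assume the conclusions of Lemma 2 for both sets. They fail with probability at most $2e^{-L}$.

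We first compare the tests. From $x_ix_i^\top\preceq H\Sigma_{B'}$ we get $\Sigma_B\succeq(1-H)\Sigma_{B'}$. Hence, for $j\in B$,
$$h_j(B)\le h_j(B')+2H^2\le h_j(B')+\tau,$$
using $2H\Lambda\le1$. Thus $T^*(B)\le T^*(B')+1$. Lemma 2(a) now gives $T\le T^*(B')+5/2$ and $T'\ge T^*(B')-1$. Therefore
$$\psi(T')\le e\,\psi(T).\tag{3}$$

We next compare the noise. Stack the vectors $y_{a,r}/\sqrt t$, for $a\le t$, as the rows of a matrix $J$. Then $\hat\Sigma=I+J^\top J$, and $J'=J+sx_i^\top$ for a unit vector $s$. So $\hat\Sigma'-\hat\Sigma$ has rank at most two.

Put $\gamma=\sqrt{2H}\le1/(10L)$. Lemma 2(a) gives $x_i^\top\hat\Sigma'^{-1}x_i\le\gamma^2$. For every $v$, the triangle inequality applied to $(v,Jv)$ and $(v,J'v)$ yields
$$\Big|\sqrt{v^\top\hat\Sigma v}-\sqrt{v^\top\hat\Sigma'v}\Big|\le|\langle x_i,v\rangle|\le\gamma\sqrt{v^\top\hat\Sigma'v}.$$
Hence $M=\hat\Sigma'^{-1/2}\hat\Sigma\hat\Sigma'^{-1/2}$ has eigenvalues in $[(1-\gamma)^2,(1+\gamma)^2]$, and at most two of them differ from one. In particular, $\|M^{-1}-I\|\le3\gamma$ and $\ln\det M\le4\gamma$.

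Let $\mathcal N'$ and $\mathcal N$ be the laws of $\tilde g$ in the two runs, given the partitions. One affine map sends them to $\mathcal N(0,I)$ and $\mathcal N(-\mu,M)$, where
$$\mu=\hat\Sigma'^{-1/2}g_i/\sigma,\qquad\|\mu\|^2\le2\lambda H/\sigma^2=1/(50L).$$
At $y\sim\mathcal N(0,I)$, the log-likelihood ratio is
$$\tfrac12y^\top(M^{-1}-I)y+y^\top M^{-1}\mu+\tfrac12\mu^\top M^{-1}\mu+\tfrac12\ln\det M .$$
The first term is at most $\frac{3\gamma}2\chi_2^2$, which exceeds $3\gamma L$ with probability $e^{-L}$. The second exceeds $1.3\|\mu\|\sqrt{2L}$ with probability at most $e^{-L}$. Outside these events the sum is at most $0.3+0.26+0.02+0.2<1$. Thus $\mathcal N'(E)\le e\,\mathcal N(E)+2e^{-L}$.

Combining this with (3) and $\psi\le1/2$ gives
$$\psi(T')\mathcal N'(E)\le e^2\psi(T)\mathcal N(E)+e^{-L}.$$
Average over the partitions and add the failure probability $2e^{-L}$. ∎

### D.2 Proof of Theorem 2

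**Privacy.** Let $P$ and $P'$ be the output laws without and with example $i$. With $B$ sampled from the other examples,
$$P=\mathbb E\,\mathcal P_B,\qquad P'=(1-\rho)P+\rho\,\mathbb E\,\mathcal P_{B\cup\{i\}} .$$
By Lemma 3 and $3e^{-L}\le\delta$,
$$(1-\rho)P(E)\le P'(E)\le\big(1+(e^2-1)\rho\big)P(E)+\delta .$$
Both $(1-\rho)^{-1}$ and $1+(e^2-1)\rho$ are at most $e^{7\rho}=e^\varepsilon$.

**Accuracy.** Suppose there are $n$ rows, all of norm at most one. By Chernoff's bound and (1), $|B|\le2\rho n$ except with probability $e^{-L}$. In that case $h_j(B)\le1/\lambda\le\tau$ and $F(B)\le m/\Lambda$, so $T^*\le1$. By Lemma 2(a), $T\le2$ outside a further event of probability $e^{-L}$. When $T\le2$, we have $\psi(T)=1/2$.

Clearly $\mathbb E\tilde g=\bar g$. Since $\lambda\ge1$, we have $\mathbb E\operatorname{tr}\hat\Sigma\le d+\rho n/\lambda\le2d$. Therefore
$$\mathbb E\|\tilde g-\bar g\|^2\le\frac1{\rho n}+\frac{2\sigma^2d}{(\rho n)^2}\le\frac{147\sigma^2d}{b^2}.$$
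Moreover, $m\ge q/(12t)$ gives
$$\sigma^2=500L^2\max\{1,\ 20bL/m^{3/2}\}\le CL^{21/2}\big(1+b/q^{3/2}\big).$$
By Markov's inequality, $\|\tilde g-\bar g\|\le CL^6\Phi$ with probability at least $8/9$. The algorithm releases such a vector with probability at least $\frac12(\frac89-2e^{-L})\ge\frac13$. ∎

### D.3 Proofs of Appendix C

*Proof of Lemma 4.* Condition on $G_0$, the coins and the first $r$ answers $y_1,\dots,y_r$. By induction on $r$, the matrix $U$ is uniform on the coset
$$\{U:\ s_j^\top G_0U=y_j^\top\ \text{for all }j\le r\},$$
because each query is fixed once the earlier answers are given. For $r=Q$, this coset is invariant under $U\mapsto UR$. This proves (a).

The same description shows how the next answer is distributed. Its norm and its projection on the span of the earlier answers are determined by the next column of the Gram matrix. Its remaining component has a uniformly random direction orthogonal to that span. Include in $\Omega$ the algorithm's coins and independent Gaussian vectors that generate these directions. This proves (b). ∎

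*Proof of Lemma 5.* Let $v=U^\top e_*$, and let $\Pi$ be the projection onto $(U^\top\mathcal W)^\perp$. Put $\phi=\sqrt{8\ell/d}\le1/2$, and consider the attack event
$$E=\big\{|\langle\mathrm{out},v\rangle|>\phi\,\|\Pi\,\mathrm{out}\|\big\}.$$
Given $G_0$ and the restriction of $U^\top$ to $\mathcal W$, the law $\mathcal R_i$ is fixed. The vector $v$ is then uniform on the unit sphere of a space of dimension at least $d/2$. By (F3), an output drawn from $\mathcal R_i$ satisfies $E$ with probability at most $2/N^2$. Applying privacy for each $(G_0,U)$ and averaging gives $\Pr[E]\le(2e+25)/N^2\le31/N^2$.

For the actual output,
$$\langle\mathrm{out},v\rangle=\kappa w_i+\langle o,v\rangle,\qquad\|\Pi\,\mathrm{out}\|\le\kappa|w_i|+\|o\|.$$
By Lemma 4(a), $\langle o,v\rangle$ is symmetric given the view. So $|\langle\mathrm{out},v\rangle|\ge\kappa|w_i|$ with conditional probability at least $1/2$.

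If $\|o\|\le\alpha$ and $|w_i|\ge\omega$, then $\kappa|w_i|>2\phi\alpha$, and hence $\kappa|w_i|>\phi(\kappa|w_i|+\|o\|)$. On such views, $E$ has conditional probability at least $1/2$. These views therefore have probability at most $62/N^2$. ∎

*Proof of Lemma 6.* The Wishart density on positive definite matrices is
$$f(X)\propto(\det X)^\nu e^{-\operatorname{tr}X/2},\qquad\nu=(k-Q-1)/2 .$$
For any real $x$, consider the map $X\mapsto X-x\,u(X)u(X)^\top$. It shifts the entries $(j,r)$ with $j\le r$ by amounts that depend only on the leading $(r-1)\times(r-1)$ block. It is therefore a bijection, and by Fubini's theorem it preserves Lebesgue measure.

It follows that $f(X-xuu^\top)$ integrates to one for every real $x$, and that for $x=\Delta$ it is the density of $P_\Delta$. For $X\succ0$, put
$$R_x=\frac{f(X-xuu^\top)}{f(X)}=\big(1-x\,u^\top X^{-1}u\big)_+^{\nu}\,e^{x\|u\|^2/2}.$$
Then $\mathbb E_0R_x\le1$ for every real $x$, including negative $x$.

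Let $z=3\ell$ and $a=\Delta\,u^\top X^{-1}u$. On $E$, we have $0\le a\le(kz)^{-1/2}\le1/2$. Use $\ln(1-a)\ge-a-a^2$ and $\ln(1+za)\ge za-z^2a^2/2$ to obtain
$$R_\Delta^{\,z}\,R_{-z\Delta}=\big[(1-a)^z(1+za)\big]^\nu\ge e^{-\nu z^2a^2}\ge e^{-z/2}.$$
So on $E$, the inequality $R_\Delta<e^{-3/2}$ forces $R_{-z\Delta}>e^z=N^3$. By Markov's inequality, this has $P_0$-probability at most $N^{-3}$. The lemma follows from $P_\Delta(E)=\mathbb E_0[R_\Delta\mathbf 1_E]$. ∎

### D.4 Proof of Theorem 3

We may assume $0<\alpha\le1/3$.

**Reduction.** Let $r=\lfloor1/\varepsilon\rfloor$ and $N=\lceil n/r\rceil$. Then $b\le N\le3b$, so $d\ge2N$. Fix integers $r_j\in[1,r]$ with $\sum_{j\le N}r_j=n$. Given $N$ rows, repeat row $j$ exactly $r_j$ times and run the algorithm. Each query to the repeated data is one query to the original rows.

The resulting algorithm is accurate for $p_j=r_j/n$. Let $\mathcal R_i$ be its output law with all copies of row $i$ deleted. Group privacy gives the privacy property of Appendix C, because $r\varepsilon\le1$ and $er\delta\le e/b^2\le25/N^2$. By querying $p$ first, orthonormalizing and padding, we obtain the query property for any $Q$ with $\min\{q+1,N\}\le Q\le N$.

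**The term $\sqrt d/b$.** Take $Q=N$, and let $G_0$ have rows $(e_1+e_{j+1})/\sqrt2$. By (2), there is an $i$ with
$$\Pr\big[\|o\|\le\alpha,\ |w_i|\ge1/(2N)\big]\ge\frac1{3N}>\frac{62}{N^2}.$$
Apply Lemma 5 with $e_*=e_{i+1}$, $\kappa=1/\sqrt2$, and $\mathcal W$ spanned by the other $N$ coordinates in use. It gives
$$\alpha\ge c\sqrt d/(N\sqrt\ell).$$
This proves the theorem when $q\ge b^{2/3}$.

**The null instance.** Suppose $q<b^{2/3}$. Put $Q=\max\{q+1,\lceil\ell\rceil\}$ and $k=16Q$. For large $N$, we have $Q\le N$ and $k+1\le d/2$. Let $\Gamma$ be an $N\times k$ standard Gaussian matrix with rows $\Gamma_j$. The null instance has rows
$$\Big(\tfrac1{\sqrt2},\ \tfrac{\Gamma_j}{2\sqrt k},\ 0,\dots,0\Big).$$
By (F3), all of them have norm at most one, except with probability $1/N$.

**The planted instance.** Add $\kappa e_d$ to row $i$, and put $\Delta=4k\kappa^2$. The null instance is the case $\Delta=0$. The Gram matrix of the answers is
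$$\tfrac12(S\mathbf 1)(S\mathbf 1)^\top+\frac X{4k},\qquad X=(S\Gamma)(S\Gamma)^\top+\Delta\,uu^\top,\qquad u=Se_i .$$
Use the simulation of Lemma 4(b), and fix $\Omega$. By induction, query $r$ is a function of the leading $(r-1)\times(r-1)$ block of $X$, and the view is a function of $X$. These functions do not depend on $i$ or $\Delta$. So $u=u(X)$ has the form required by Lemma 6. We set $u_r=0$ on blocks for which the simulation is undefined.

Each query is a unit vector, orthogonal to the earlier queries and determined by the earlier rows of $S\Gamma$. The rows of $S\Gamma$ are therefore independent standard Gaussian vectors. Hence $X$ has the law $P_\Delta$ of Lemma 6.

**Choosing the target.** Under the null, (F2) gives $X\succeq\frac k4I$ except with probability $e^{-Q/2}\le N^{-1/2}$. So this inequality and (2) hold together with probability at least $1/4$.

Let $D_j$ be the least number of the form $2^sQ/N$, for an integer $s\ge0$, with $D_j\ge\|Se_j\|^2$. There are at most $2\ell$ possible values. Since $\sum_j\|Se_j\|^2=Q$, we have $\sum_jD_j\le3Q$, and so $\sum_j\sqrt{D_j}\le\sqrt{3NQ}$. Thus (2) implies that some $j$ has $|w_j|\ge\sqrt{D_j/(12NQ)}$.

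By the pigeonhole principle, there are a fixed index $i$ and a fixed value $D$ for which the event
$$E=\Big\{\|o\|\le\alpha,\ \ |w_i|\ge\omega,\ \ \|Se_i\|^2\le D,\ \ X\succeq\tfrac k4I\Big\},\qquad\omega=\sqrt{\frac D{12NQ}},$$
has null probability at least $1/(8N\ell)$.

**Conclusion.** Plant at this $i$ with $\Delta=D^{-1}\sqrt{k/(48\ell)}$. Apply Lemma 6 for each $\Omega$ and average. The planted probability of $E$ is at least
$$e^{-3/2}\Big(\frac1{8N\ell}-\frac1{N^3}\Big)>\frac{62}{N^2}.$$
Lemma 5 then forces $\kappa\omega<6\alpha\sqrt{\ell/d}$. The value $D$ cancels from the product:
$$\kappa^2\omega^2=\frac{\Delta}{4k}\cdot\frac D{12NQ}=\frac1{192\sqrt{48\ell}\;NQ^{3/2}} .$$
Since $Q\le2q\ell$,
$$\alpha\ge\frac{c\sqrt d}{\sqrt N\,Q^{3/4}\ell^{3/4}}\ge\frac{c\sqrt d}{\sqrt b\,q^{3/4}\ln^{3/2}b}.$$
For $q<b^{2/3}$, the right side is at least $c\,\Phi/\ln^{3/2}b$, after adjusting $c$. ∎

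### D.5 Proof of Theorem 4

Assume $0<\alpha\le1/3$. Take $N=n$ and $p$ uniform. Add the unused examples as one more batch, and drop empty batches. The normalized indicators of the batches $B_r$ are orthonormal and their span contains $p$. So the setting of Appendix C applies.

Let $k=\lceil16\ell\rceil$, and let $\chi_j$ be independent $\chi_k^2$ variables. The null instance has rows
$$\frac{e_1}{\sqrt2}+\sqrt{\frac{\chi_j}{4k}}\;e_{j+1}.$$
The planted instance adds $\kappa e_d$ to row $i$, with $\Delta=4k\kappa^2$.

Distinct batch sums have inner product $|B_r||B_{r'}|/2$. The sum over $B_r$ has squared norm $|B_r|^2/2+X_r/(4k)$, where
$$X_r=\sum_{j\in B_r}\chi_j+\Delta\,\mathbf 1\{i\in B_r\}.$$
By Lemma 4(b), the view is a function of $\Omega$ and the $X_r$. Given $\Omega$, the $X_r$ are independent, and under the null $X_r\sim\chi^2_{k|B_r|}$. By (F3) and accuracy, with null probability at least $1/4$, (2) holds and $X_r\ge k|B_r|/4$ for all $r$.

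Let $n_j$ be the size of the batch containing $j$. Hölder's inequality gives
$$\sum_jn_j^{-1/4}=\sum_r|B_r|^{3/4}\le n^{3/4}(q+1)^{1/4}.$$
So (2) implies that some $j$ has $|w_j|\,n_j^{1/4}\ge1/\big(2n^{3/4}(q+1)^{1/4}\big)$.

By the pigeonhole principle, there are an index $i$ and a power of two $y$ such that the following event $E$ has null probability at least $1/(8n\ell)$:

- $y\le n_i<2y$, and the batch $B_r$ containing $i$ has $X_r\ge kn_i/4$;
- $\|o\|\le\alpha$ and $|w_i|\ge\omega$, where $\omega=1/\big(2(2y)^{1/4}n^{3/4}(q+1)^{1/4}\big)$.

Plant at $i$ with $\Delta=\sqrt{ky/(48\ell)}$. Condition on $\Omega$ and on the variables $X_{r'}$ of the other batches. Apply Lemma 6 in dimension one, with $u=1$ and $kn_i$ degrees of freedom. After averaging, the planted probability of $E$ exceeds $62/n^2$.

Since $\kappa^2=\Delta/(4k)\ge c\sqrt y/\ell$, Lemma 5 gives
$$\alpha>\frac{\kappa\omega}{6}\sqrt{\frac d\ell}\ \ge\ \frac{c\sqrt d}{\ell\,n^{3/4}q^{1/4}},$$
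which is the claimed bound. ∎
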